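# RESTRICTED TEAMS MAKE GRADIENT DESCENT-ASCENT NEARLY OPTIMAL IN HIDDEN CONVEX-CONCAVE GAMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient Descent-Ascent (GDA) cycles in bilinear games and spirals outward once it is discretized. The Natural Hidden Gradient flow for Hidden Convex-Concave games inherits this failure. The known remedies change the update rule. We show that it suffices to change the parametrization, and that the resulting rate is essentially optimal. Each player becomes a team whose outputs are added, and all members but one are restricted to balls whose radii do not depend on the payoff. In every smooth convex-concave game, the restricted flow drives the gradient down at the optimal rate $O(1/t)$. Teams of size $\Theta(\log\log T)$ are necessary and sufficient to sustain this rate until time $T$. In discrete time, simultaneous projected GDA with one constant positive step size attains the last-iterate rate $O(\log^4T/T)$. This beats extragradient and optimistic gradient, and matches the lower bound for first-order methods up to logarithms. The bound is dimension-free and survives adversarial relative errors of inverse polylogarithmic size, so it also covers nonlinear models trained with approximate natural gradients.

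## 1 INTRODUCTION

Adversarial learning problems are usually solved by letting both players follow their gradients. Hidden Convex-Concave (HCC) games model the common situation in which the payoff is convex-concave in the outputs of two models, though not in their parameters. Mladenovic et al. (2022) introduced the Natural Hidden Gradient (NHG) flow for these games, which makes the outputs move as if they were trained directly. This removes the difficulty caused by the parametrization but leaves the one caused by the game. NHG converges when the hidden payoff is strictly convex-concave, and it cycles in Matching Pennies. Strictness fails in the motivating applications, since GAN payoffs are linear in the generated distribution.

The same paper makes a second observation, about a game between two teams. When members are confined to intervals, the invariant functions of the dynamics become monotone, and an orbit can settle on a different cycle. Feasibility constraints therefore dissipate energy. We ask how much this mechanism can achieve alone, with no optimism, momentum, anchoring, averaging or regularization.

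**Our contributions.** We prove that it solves every smooth convex-concave game at nearly the best possible speed. In the simplest case, fix a horizon $T\ge2$ and a bound $R$ on the initial distance to an equilibrium. Put $K=\lceil\log_2T\rceil$, let $\gamma$ be a suitable constant times $1/K$, and write each player's strategy as

$$x=\theta^0+\gamma(\theta^1+\dots+\theta^K),\qquad |\theta^k|\le\gamma2^{-k}R\quad(1\le k\le K).$$

For every convex-concave payoff $L$ with $\ell$-Lipschitz gradient, ordinary projected GDA on these parameters, with a constant step size, satisfies

$$|\nabla L(x_t,y_t)|\le C\,\frac{\ell R\log^4T}{t}\qquad(1\le t\le T),\tag{1}$$

where $C$ is an absolute constant (Corollary 1).

For the flow we remove the logarithms (Theorem 1) and show that both the rate and the team size are optimal (Theorem 2). Our main result, Theorem 3, proves (1) even when an adversary perturbs every step by a relative error of order $K^{-6}$. It yields a nearly optimal rate under an error bound, without restarts (Corollary 2). It also yields a last-iterate rate $\tilde O(1/T)$ in HCC games with an approximate preconditioner and no strictness assumption (Corollary 3).

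## 2 RELATED WORK

Cycling in hidden bilinear games was established by Piliouras & Schulman (2018) and Vlatakis-Gkaragkounis et al. (2019). Under strictness, convergence was proved by Vlatakis-Gkaragkounis et al. (2021) and Mladenovic et al. (2022). Sakos et al. (2023) discretized the natural gradient approach. For merely monotone hidden games with stochastic gradients they obtain $O(\log t/\sqrt t)$ for an average of the hidden iterates, which the model cannot in general be efficiently made to output. Their last-iterate rates require strong monotonicity, as do those of D'Orazio et al. (2025) and the neural-game results of Patel & Vlatakis-Gkaragkounis (2025). Wang & Chizat (2023) observed that extra parameters with curvature can make gradient methods converge locally. Our closest antecedent is Mladenovic et al. (2022), from whom we take the hidden mapping geometry and the idea of restricting the members of a team.

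In convex-concave games, constant-step extragradient and optimistic gradient have a tight last-iterate rate of $\Theta(1/\sqrt T)$ (Golowich et al., 2020a;b; Cai et al., 2022). Anchoring attains $O(1/T)$, which is optimal for first-order methods (Yoon & Ryu, 2021; see also Diakonikolas, 2020; Cai & Zheng, 2023). GDA itself can be made to converge by asymmetric, periodically negative step sizes (Shugart & Altschuler, 2025) or by negative momentum (Shugart et al., 2026). We do not improve the oracle complexity with exact gradients. What is new is that unmodified projected GDA nearly attains it, and does so robustly. The analyses of biased relative errors that we know of require the error to be polynomially small in the condition number (D'Orazio et al., 2025; Vasin et al., 2025).

A point that follows an input while confined to a convex set is a *stop operator*, and a weighted sum of these is a Prandtl–Ishlinskii model of plasticity. Its ability to damp mechanical oscillations is classical (Brokate & Sprekels, 1996; Krejčí, 1996). Dry friction has been used in minimization by Adly & Attouch (2020). Our use of many scales is related to recursive regularization (Allen-Zhu, 2018; Chen & Luo, 2024), and summing defects in the triangle inequality over dyadic scales is in the spirit of Jones (1990).

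## 3 PRELIMINARIES

Throughout, $|\cdot|$ is the Euclidean norm. The letters $c,C$ and the notation $O(\cdot)$ denote positive absolute constants.

**Definition 1** (Finite-sum HCC game). *The payoff is $\Psi(\theta,\phi)=L(F_\theta,G_\phi)$, where $F_\theta\in\mathbb R^{d_1}$ and $G_\phi\in\mathbb R^{d_2}$ list the outputs of two models on the data, and $L$ is convex-concave.*

Write $z=(x,y)$ for a pair of outputs and $g(z)=(\nabla_xL,-\nabla_yL)$.

**Assumption 1.** *The field $g$ is $\ell$-Lipschitz on $\mathbb R^{d_1+d_2}$ and has a zero $z^*$.*

We use convex-concavity only through monotonicity, $\langle g(z)-g(z'),z-z'\rangle\ge0$. We measure progress by $|g(z)|$. This controls the duality gap, because $L(x,y')-L(x',y)\le|g(z)||z-z'|$.

### 3.1 RESTRICTED TEAMS

Let $\mathbb B(r)=\{(x,y):|x|\le r,\ |y|\le r\}$. This is a product set, so it does not couple the players.

**Definition 2** (Restricted team). *Each player consists of members $k=0,\dots,K$. The $k$-th members of the two players have outputs $z^k=(x^k,y^k)$, and the strategy profile played is*

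$$z=\sum_{k=0}^K\kappa_kz^k,\qquad\kappa_0=1,\quad\kappa_k>0,\quad\sum_{k\ge1}\kappa_k\le1.\tag{2}$$

*For $k\ge1$ we require $z^k\in\mathbb B(r_k)$. The leader $u:=z^0$ is unrestricted, so $r_0=\infty$.*

The bound on the total weight prevents a team from simply speeding up time.

**Example 1** (Linear members). Take $x^k=\theta^k/\sqrt{\kappa_k}$. Then $F_\theta=\sum_k\sqrt{\kappa_k}\,\theta^k$, with constraints $|\theta^k|\le\sqrt{\kappa_k}\,r_k$.

**Example 2** (Neural members). Let $x^k$ be the output vector of a network with a linear last layer. Projecting $x^k$ onto its ball amounts to rescaling that layer.

For a team state $Z=(z^k)_k$, put $\|Z\|^2=\sum_k\kappa_k|z^k|^2$. Then

$$|u-u'|\le\|Z-Z'\|,\qquad|z-z'|\le\sqrt2\,\|Z-Z'\|.\tag{3}$$

Given a feasible initial state $Z_0$, let $Z^*$ be the state obtained by adding $z^*-z_0$ to the leader. It is feasible, it plays $z^*$, and $\|Z_0-Z^*\|=|z_0-z^*|$.

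### 3.2 THE RESTRICTED NATURAL HIDDEN GRADIENT FLOW

Consider a member of the minimizing team with Jacobian $J$. Its gradient is $\kappa_kJ^\top\nabla_xL$, and its metric tensor in the hidden mapping geometry is $\kappa_kJ^\top J$. If $J$ has full row rank, as in Assumption 2 of Mladenovic et al. (2022), NHG moves its output with velocity $-\nabla_xL$. At the boundary we discard the outward component, which for scalar outputs is the halting rule of that paper. The outputs then obey

$$\dot z^k_t=-g(z_t)-n^k_t,\qquad n^k_t\in N_{\mathbb B(r_k)}(z^k_t),\tag{D1}$$

where $N$ denotes the normal cone. For linear members this is the ordinary projected GDA flow. For neural members it describes the outputs for as long as the parameter trajectory exists. We allow $K=\infty$ in (D1).

**Proposition 1.** *From every feasible state, (D1) has a unique Lipschitz solution. Each $z^k$ has speed at most $|g(z_t)|$, and $\|Z_t-Z^*\|\le|z_0-z^*|$. The norm $v(t)$ of the right derivative of $Z_t$ is nonincreasing, and $|g(z_t)|\le v(t)\le\sqrt2|g(z_t)|$. For every $\tau>0$ and almost every $t$,*

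$$\frac d{dt}\|Z_{t+\tau}-Z_t\|^2\le-2\mathcal D(t,t+\tau),\qquad\mathcal D(s,t):=\sum_{k\ge1}\kappa_k\langle n^k_t-n^k_s,\,z^k_t-z^k_s\rangle.\tag{4}$$

*Every term of $\mathcal D$ is nonnegative.*

## 4 CONVERGENCE OF THE RESTRICTED FLOW

Our analysis compares the orbit with its own time shifts. By (4), the distance to each shift is a Lyapunov function. We show that these functions must decrease whenever the orbit turns.

### 4.1 WARM-UP: A SINGLE RESTRICTED MEMBER

For $a=(a^x,a^y)$, let $|a|_+=|a^x|+|a^y|$. Then $|a|\le|a|_+\le\sqrt2|a|$ and $\max_{q\in\mathbb B(r)}\langle a,q\rangle=r|a|_+$. The set $\mathbb B(r)$ has diameter $4r$ in this norm.

**Lemma 1.** *Let $I$ be a bounded interval of reals with Lebesgue measure, or of integers with counting measure. Let $q_t\in\mathbb B(r)$ and $n_t\in N_{\mathbb B(r)}(q_t)$ be bounded and measurable on $I$. Then*

$$\iint_{s<t}\langle n_t-n_s,\,q_t-q_s\rangle\ \ge\ |I|\,r\left(\int_I|n_t|_+-\Big|\int_In_t\Big|_+\right).$$

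*Proof.* The left side equals $|I|\big(\int\langle n_t,q_t\rangle-\langle\int n_t,\bar q\rangle\big)$, where $\bar q\in\mathbb B(r)$ is the mean of $q$. Normality gives $\langle n_t,q_t\rangle=r|n_t|_+$, while $\langle\int n_t,\bar q\rangle\le r|\int n_t|_+$. □

The bracket is the arc length minus the chord of the curve $\int n^k$. Increments of that curve differ from those of the leader by at most $4r_k$. So a member of radius $r$ dissipates energy whenever the leader makes a detour much longer than $r$, however slowly the detour is made. Extragradient, in contrast, damps slow rotations much less per turn than fast ones.

### 4.2 THE GENERAL CASE

**Theorem 1.** *Let $1\le K\le\infty$, and for $k\ge1$ take $\kappa_k=2^{-k}$ and $r_k=R\,2^{-(5/4)^k}$, with $r_\infty=0$. Under Assumption 1, every solution of (D1) with $|z_0-z^*|\le R$ satisfies*

$$|g(z_t)|\le C\left(\frac Rt+\ell\,r_K\right)\qquad\text{for all }t>0.$$

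An infinite team therefore has rate $O(R/t)$ forever, and $O(\log\log(\ell T))$ members sustain this rate until time $T$. Neither order can be improved, even in Matching Pennies.

**Theorem 2.** *Consider any restricted team with $0\le K\le\infty$, and let $\ell T\ge1$. There are a payoff $L=\omega xy$ on $\mathbb R^2$, with $0<\omega\le\ell$, and a solution of (D1) with $|z_0|\le R$, such that*

$$|g(z_T)|\ge\frac R{600\,T}\,(\ell T)^{2^{-K}}.$$

The case $K=0$ reflects the cycling of unrestricted NHG. One restricted member cannot beat $T^{-1/2}$, and the rate $O(R/T)$ requires $K\ge\log_2\log(\ell T)-O(1)$. Both theorems are proved in §A.2.

## 5 DISCRETE TIME AND INEXACT GEOMETRIES

Let $\Pi_k$ be the projection onto $\mathbb B(r_k)$, with $\Pi_0$ the identity. We study

$$z^k_{t+1}=\Pi_k\big(z^k_t+w_t+e^k_t\big),\qquad w_t=-\eta\,g(z_t),\qquad|e^k_t|\le\alpha|w_t|.\tag{D2}$$

The errors are otherwise arbitrary. They may be biased, differ between members, and depend on the history.

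### 5.1 THE MAIN RESULT

**Theorem 3.** *There are absolute constants $c_0,c,C>0$ with the following property. Let $1\le K<\infty$, and take*

$$\kappa_k=\frac{c_0}{K^2},\quad r_k=2^{-k}R\quad(1\le k\le K),\qquad0<\eta\le\frac c{\ell K^2},\qquad0\le\alpha\le\frac c{K^6}.$$

*Under Assumption 1, consider any orbit of (D2) from a feasible state with $|z_0-z^*|\le\rho\le R$. For all $1\le t\le2^K\rho/R$,*

$$|g(z_t)|\le\frac{CK^2\rho}{\eta\,t}\qquad\text{and}\qquad|z_t-z^*|\le3\rho.$$

Explicit steps inject energy, so the speed is no longer monotone and the proof of Theorem 1 does not carry over. We argue backward in time instead. A large gradient makes the leader move quickly over a short interval. Lemma 1 then locates an earlier interval, twice as long, over which its net speed is almost as large. Repeating this produces an impossibly large displacement. The proofs for this section are in §A.3.

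### 5.2 CONSEQUENCES

**Corollary 1** (Plain GDA). *With linear members, $K=\lceil\log_2T\rceil$ and $\eta=c/(\ell K^2)$, simultaneous projected GDA on $\Psi$ satisfies (1).*

Each player here runs online projected gradient descent using only its own gradient. The rule is time-invariant and Theorem 3 allows any feasible initial state, so the guarantee renews itself along the orbit.

**Corollary 2** (Error bounds). *Let $\mathcal Z^*$ be the set of zeros of $g$. Suppose that $\mu\operatorname{dist}(z,\mathcal Z^*)\le|g(z)|$ for all $z$, where $0<\mu\le\ell$. In the setting of Theorem 3, let $0<\varepsilon\le R/2$, $K\ge C\log\frac{\ell R}{\mu\varepsilon}$ and $\eta=c/(\ell K^2)$. Then*

$$\operatorname{dist}(z_t,\mathcal Z^*)\le\varepsilon\qquad\text{for all }t\ge C\,\frac\ell\mu\,K^4\log\frac R\varepsilon.$$

This covers bilinear games, where the iteration count of constant-step extragradient scales as $(\ell/\mu)^2$.

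Now let each minimizing member take the step $\theta^k\leftarrow\theta^k-\eta P\nabla_{\theta^k}\Psi/\kappa_k$ and then rescale as in Example 2. Maximizing members use the opposite sign. The preconditioner $P$ may vary with the member and with time.

**Corollary 3** (Approximate natural gradients). *Use the team of Theorem 3, with $|z_0-z^*|\le R$. Suppose that at every step, each member's Jacobian $J$ is $\beta$-Lipschitz along the step, and*

$$\|JPJ^\top-I\|_{\rm op}\le\frac c{2K^6},\qquad\|PJ^\top\|_{\rm op}\le\Gamma.$$

*Take $\eta=\frac c\ell\min\{K^{-2},(3\beta\Gamma^2RK^6)^{-1}\}$. Then for $1\le t\le2^K$,*

$$|g(z_t)|\le C\,(K^4+\beta\Gamma^2RK^8)\,\frac{\ell R}t.$$

For instance, if $JJ^\top\succeq s^2I$, the damped preconditioner $(J^\top J+\lambda I)^{-1}$ qualifies whenever $0<\lambda\le cs^2/(2K^6)$, with $\Gamma=1/s$. Extragradient has no comparable tolerance. On $L=\omega xy$, a relative error $\alpha>0$ can give it the growth factor $1+\alpha\eta\omega+O(\eta^2\omega^2)$, which exceeds one for small $\omega$.

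## 6 DISCUSSION

The failure of GDA in convex-concave games depends on how strategies are represented. A logarithmic overparametrization with fixed constraints turns the same update rule into a nearly optimal method, and one that tolerates an inexact geometry.

Several limitations remain. The constants are large, and we have not optimized the logarithmic exponents. The guarantees concern the combined output of a team. For nonlinear members we still assume well-conditioned Jacobians, as earlier work does. Assumption 1 excludes payoffs that are not globally smooth, such as the logarithmic GAN loss. Finally, our proof uses one Euclidean ball per member and a nearly Euclidean geometry on outputs. We do not prove analogous rates for coordinatewise clipping or for the Fisher geometry.

## A OMITTED PROOFS

### A.1 OMITTED PROOFS OF SECTION 3

We use two standard facts from Brezis (1973, Chapters II–III). First, in a Hilbert space, the sum of an everywhere defined Lipschitz monotone map and the normal cone of a nonempty closed convex set is maximal monotone. Second, for a maximal monotone $\mathcal A$, the inclusion $\dot Z\in-\mathcal AZ$ has a unique Lipschitz solution from each point of the domain. Its right derivative is the element of least norm in $-\mathcal AZ_t$, and this norm is nonincreasing.

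*Proof of Proposition 1.* Work in the Hilbert space with norm $\|\cdot\|$, and let $\mathcal G(Z)$ have every component equal to $g(z)$. This map is Lipschitz. By (2),

$$\langle\mathcal G(Z)-\mathcal G(Z'),Z-Z'\rangle=\langle g(z)-g(z'),z-z'\rangle\ge0.$$

So the two facts apply to (D1). The velocity of least norm projects $-g(z_t)$ onto each member's tangent cone. Each component therefore has norm at most $|g(z_t)|$, with equality for the leader, which gives the bounds on $v$.

Subtracting (D1) at two times and using monotonicity gives (4). The terms of $\mathcal D$ are nonnegative because normal cones are monotone. Comparing in the same way with the stationary solution $Z^*$ gives the distance bound. □

### A.2 OMITTED PROOFS OF SECTION 4

*Proof of Theorem 1.* We show that for every $T>0$,

$$v(2T)\le\tfrac14v(T)+C(R/T+\ell r_K).\tag{5}$$

Since $v\le v(0)$, iterating (5) over $T=t/2,t/4,\dots$ proves the theorem.

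Put $V=v(T)$, which we may assume is positive. Define the leader's mean net speed at time scale $h$ by

$$A(h)=\frac1{hT}\int_T^{2T}|u_{s+h}-u_s|_+\,ds.$$

**Step 1: the extreme scales.** By Proposition 1 and (3), the leader stays in a set of diameter $2R$. Hence $A(h)\le3R/h$.

Moreover, $|g(z_{s+\tau})-g(z_s)|\le\sqrt2\,\ell\tau v(s)\le2\ell\tau|g(z_s)|$. For $h_0=1/(2\ell)$, integrating $\dot u=-g$ gives $|u_{s+h_0}-u_s|\ge h_0|g(z_s)|/2$. Therefore $v(2T)\le3A(h_0)$.

**Step 2: consecutive scales.** Let

$$\delta(s)=|u_{s+h}-u_s|_++|u_{s+2h}-u_{s+h}|_+-|u_{s+2h}-u_s|_+.$$

Fix $k\ge1$. We have $\int_a^bn^k=(u_b-u_a)-(z^k_b-z^k_a)$ and $|z^k_b-z^k_a|_+\le4r_k$. Lemma 1 thus gives

$$2h\kappa_kr_k\big(\delta(s)-12r_k\big)\le\iint_{s<t<t'<s+2h}\mathcal D(t,t').$$

By (4), $\int_T^\infty\mathcal D(t,t+\tau)\,dt\le V^2\tau^2/2$. So the integral of the right side over $s\in[T,2T]$ is at most

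$$\int_0^{2h}(2h-\tau)\frac{V^2\tau^2}2\,d\tau=\frac23V^2h^4.$$

On the other hand, shifting the range of integration in the middle term of $\delta$ shows that

$$\frac1T\int_T^{2T}\delta(s)\,ds\ge2h\big(A(h)-A(2h)\big)-\frac{\sqrt2\,Vh^2}T.$$

Combining these estimates,

$$A(h)-A(2h)\le\frac{6r_k}h+\frac{V^2h^2}{6\kappa_kr_kT}+\frac{Vh}T.\tag{6}$$

**Step 3: summing over scales.** Fix $\epsilon\in(0,1/4)$. Put $h_j=2^jh_0$ and $\lambda_j=h_jV/R$. Let $m\ge0$ be the first index with $\lambda_m\ge1/\epsilon$. By Step 1, $A(h_m)\le3\epsilon V$.

Write $p_k=2^{-(5/4)^k}$, so that $p_0=1/2$, $p_k=p_{k-1}^{5/4}$ and $\kappa_k\ge c\,p_k^{1/5}$. For $j<m$, set $\xi=\epsilon^2\lambda_j^{5/4}<1/2$. Choose the first member $k$ with $p_k\le\xi$, or $k=K$ if there is none. In both cases $p_{k-1}>\xi$, so

$$r_k\le R\xi+r_K,\qquad\kappa_kr_k\ge cR\,p_k^{6/5}\ge cR\,\xi^{3/2}.$$

Inequality (6) becomes

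$$A(h_j)-A(h_{j+1})\le6\epsilon^2\lambda_j^{1/4}V+\frac{6r_K}{h_j}+\big(C\epsilon^{-3}\lambda_j^{1/8}+\lambda_j\big)\frac RT.$$

Each term is geometric in $j$, and $\lambda_j<1/\epsilon$. Summing over $j<m$ gives

$$v(2T)\le3A(h_0)\le C\epsilon V+C\epsilon^{-4}R/T+C\ell r_K.$$

A small absolute choice of $\epsilon$ yields (5). □

*Proof of Theorem 2.* Here $|g(z)|=\omega|z|$ and $\langle g(z),z\rangle=0$. Start all restricted members at $0$, and put $Q=(\ell T)^{2^{-K}}$.

Suppose first that $Q<100$. Take $\omega=1/(2T)$ and $|u_0|=R$. Since $|\dot z|\le2\omega|z|$, we get $|z_T|\ge R/e$. Hence $|g(z_T)|\ge R/(6T)$, which suffices.

Now let $Q\ge100$, so that $K$ is finite. Put $A_j=RQ^{1-2^j}$. The $K+1$ intervals $(2A_{j+1},2A_j]$, for $0\le j\le K$, are disjoint, so one of them contains no radius. For that $j$, take $|u_0|=A_j$ and $\omega=Q^{2^j}/(50T)\le\ell$.

By Proposition 1, $|u_t-u_0|\le2A_j$. Restricted members of radius greater than $2A_j$ therefore never reach their boundary, and they equal $u_t-u_0$. Let $b\le1$ be their total weight, and set $\tilde z=u+b(u-u_0)$. The remaining members contribute $|z-\tilde z|\le2\sqrt2A_{j+1}$.

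Since $\dot{\tilde z}=-(1+b)g(z)$ and $\langle g(\tilde z),\tilde z\rangle=0$, the norm $|\tilde z|$ changes at rate at most $4\sqrt2\,\omega A_{j+1}$. Consequently,

$$|z_T|\ge A_j-2\sqrt2A_{j+1}(1+2\omega T)=A_j\Big(1-2\sqrt2\big(Q^{-2^j}+\tfrac1{25}\big)\Big)\ge\frac{A_j}2.$$

Thus $|g(z_T)|\ge\omega A_j/2=QR/(100T)$. □

### A.3 OMITTED PROOFS OF SECTION 5

Write $\kappa$ for the common weight of the restricted members, and assume $\alpha\le1$. We can express (D2) as

$$z^k_{t+1}=z^k_t+w_t+e^k_t-n^k_t,\qquad n^k_t\in N_{\mathbb B(r_k)}(z^k_{t+1}),\qquad n^0_t=0.$$

In step $t$, each $z^k$ moves by at most $2|w_t|$, and $z$ moves by at most $4|w_t|$. Define

$$\mathcal D_{s,t}=\kappa\sum_{k\ge1}\langle n^k_t-n^k_s,\,z^k_{t+1}-z^k_{s+1}\rangle.$$

As before, every term is nonnegative.

**Lemma 2.** *If $s<t$ and $|w_i|\le V$ for $s\le i\le t$, then*

$$\|Z_{t+1}-Z_{s+1}\|^2\le\|Z_t-Z_s\|^2-2\mathcal D_{s,t}+32V^2\big(1+\alpha(t-s)\big).$$

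*Proof.* Apply $\|a\|^2-\|b\|^2\le2\langle a-b,a\rangle$. The increase in squared distance is at most

$$2\langle w_t-w_s,\,z_{t+1}-z_{s+1}\rangle+2\sum_k\kappa_k\langle e^k_t-e^k_s,\,z^k_{t+1}-z^k_{s+1}\rangle-2\mathcal D_{s,t}.$$

Monotonicity gives $\langle w_t-w_s,z_t-z_s\rangle\le0$, so the first term is at most $2\cdot2V\cdot8V$. The second is at most $2\cdot2\cdot2\alpha V\cdot2V(t-s)$. □

Given $V>0$, let $\sigma_h(\tau)=|u_\tau-u_{\tau-h}|/(hV)$. This is the leader's normalized net speed over the $h$ steps before time $\tau$.

**Lemma 3** (Doubling). *There are absolute constants $\epsilon_0,C_0>0$ with the following property. Let $h$ be a positive integer, and suppose that*

$$\kappa K\le\epsilon\le\epsilon_0,\qquad\max\{1/h,\alpha\}\le\kappa\epsilon^4,\qquad r_k\in[\epsilon hV/2,\,\epsilon hV]\ \text{ for some }k\ge1.$$

*Put $W=\lceil h/(\kappa\epsilon^3)\rceil$. Let $\tau\ge2W$, with $|w_t|\le V$ for $\tau-2W\le t<\tau$. If $\sigma_{2h}(\tau)\ge1/8$, then some $\tau'\in[\tau-2W+4h,\tau]$ satisfies*

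$$\sigma_{4h}(\tau')\ge\sigma_{2h}(\tau)-C_0\epsilon.$$

*Proof.* Rescale lengths so that $V=1$, and write $\sigma=\sigma_{2h}(\tau)$.

**Step 1: monotone quantities.** For $1\le j\le4h$ and $\tau-2W\le s\le\tau-j$, let

$$E_j(s)=\|Z_{s+j}-Z_s\|^2+32(1+4\alpha h)(\tau-s).$$

Lemma 2 gives $E_j(s)-E_j(s+1)\ge2\mathcal D_{s,s+j}\ge0$. The second summand of $E_j$ is $O(W\cdot h\kappa\epsilon^4)=O(\epsilon h^2)$. The restricted members contribute at most $4\kappa Kj^2=O(\epsilon h^2)$ to the first. Hence

$$E_j(s)=|u_{s+j}-u_s|^2+O(\epsilon h^2),\qquad0\le E_j\le Ch^2,\qquad\sum_{s=\tau-2W}^{\tau-j-1}\mathcal D_{s,s+j}\le Ch^2.\tag{7}$$

**Step 2: there are few detours.** For $\tau-2W\le s\le\tau-4h$, let

$$\delta(s)=\sum_{i=0}^3|u_{s+(i+1)h}-u_{s+ih}|_+-|u_{s+4h}-u_s|_+.$$

Take the member $k$ from the hypothesis. Over any $j$ consecutive steps, the sum of the $n^k_t$ differs from the leader's increment by at most $4r_k+3\alpha j$ in the norm $|\cdot|_+$. Apply Lemma 1 with $q_t=z^k_{t+1}$, and use $20r_k+24\alpha h\le44\epsilon h$. This gives

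$$\sum_{s\le t<t'<s+4h}\mathcal D_{t,t'}\ge2\kappa\epsilon h^2\,\bar\delta(s),\qquad\bar\delta(s):=\max\{\delta(s)-44\epsilon h,\,0\}.$$

Now sum over $s$. Each pair $(t,t')$ occurs at most $4h$ times, and there are at most $4h$ values of $t'-t$. By (7),

$$\sum_s\bar\delta(s)\le\frac{Ch^2}{\kappa\epsilon}.\tag{8}$$

**Step 3: choosing a good stretch.** Let $M=\lceil1/\epsilon\rceil$. For small $\epsilon_0$ we have $(M+4)h\le W$. Choose $s_0$ uniformly among the $W$ integers in $[\tau-2W,\tau-W)$, and put $s_i=s_0+ih$. By (8),

$$\mathbb E\sum_{i=0}^M\bar\delta(s_i)\le\frac{C(M+1)h^2}{\kappa\epsilon W}\le C\epsilon h.$$

Each unit time step lies in $[s_0,s_M]$ for at most $Mh$ choices of $s_0$. So for $p=1,2,3$,

$$\mathbb E\big[E_{ph}(s_0)-E_{ph}(s_M)\big]\le\frac{Mh}W\,Ch^2\le C\epsilon h^2.$$

These four random variables are nonnegative. By Markov's inequality, we can fix $s_0$ so that all four bounds hold, with a larger $C$.

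Put $a_i=(u_{s_{i+1}}-u_{s_i})/h$ and $b_i=(|a_i^x|,|a_i^y|)\in\mathbb R_{\ge0}^2$. Then $|a_i|=|b_i|\le2$. For each player, the defect in the triangle inequality for $a_i,\dots,a_{i+3}$ is at most $\delta(s_i)/h=O(\epsilon)$. The defect for a subset of these vectors is no larger. Therefore

$$|b_i+\dots+b_{i+p-1}|=|a_i+\dots+a_{i+p-1}|+O(\epsilon)\qquad(0\le i\le M,\ 1\le p\le4).\tag{9}$$

Call a sequence *steady* if any two of its terms differ by $O(\epsilon)$. By (7), (9) and the choice of $s_0$, the sequences $|b_i+\dots+b_{i+p-1}|^2$ are steady for $p=1,2,3$. Expanding the squares shows that $|b_i|^2$, $\langle b_i,b_{i+1}\rangle$ and $\langle b_i,b_{i+2}\rangle$ are steady, as long as all indices lie in $[0,M]$.

Since $E_{2h}(s_i)\ge E_{2h}(\tau-2h)$, we also have

$$|b_i+b_{i+1}|^2\ge4\sigma^2-C\epsilon.\tag{10}$$

As $\sigma\ge1/8$, it follows that $|b_i|\ge1/10$ for $0\le i\le M$ when $\epsilon_0$ is small.

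**Step 4: the players cannot keep exchanging speed.** Let $\varphi_i\in[0,\pi/2]$ be the polar angle of $b_i$, and let $d_i=\varphi_{i+1}-\varphi_i$. By Step 3, $\cos d_i$ and $\cos(d_i+d_{i+1})$ are steady. The function $\arccos^2$ is Lipschitz on $[0,1]$, so $d_i^2$ and $(d_i+d_{i+1})^2$ are steady too. There are two cases.

- If $d_id_{i+1}\le0$ for some $i$, then $(d_i+d_{i+1})^2\le|d_i^2-d_{i+1}^2|=O(\epsilon)$.
- Otherwise $\varphi_0,\dots,\varphi_M$ is monotone. Then $|d_i+d_{i+1}|\le\pi/(M-1)=O(\epsilon)$ for some $i$.

By steadiness, $(d_i+d_{i+1})^2=O(\epsilon)$ for every $i$. Hence $|b_{i+2}-b_i|^2=O(\epsilon)$. The parallelogram law and (10) now give

$$|b_0+b_1+b_2+b_3|^2=2|b_0+b_1|^2+2|b_2+b_3|^2-|b_0+b_1-b_2-b_3|^2\ge16\sigma^2-C\epsilon.$$

By (9) and $\sigma\ge1/8$, the time $\tau'=s_4$ has the required property. □

We now fix the constants. Let

$$c_0=\min\Big\{\epsilon_0,\frac1{16},\frac1{112\,C_0}\Big\},\qquad\kappa=\frac{c_0}{K^2},\qquad h_0=\Big\lceil\frac1{\kappa c_0^4}\Big\rceil,\qquad B=\frac{500}{c_0^3}.$$

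Choose $c\le c_0^5$ small enough that the hypotheses of Theorem 3 imply

$$\eta\ell h_0\le\frac1{64},\qquad\frac B\kappa\,(17\alpha K+72\eta\ell)\le3.\tag{11}$$

**Lemma 4.** *In the setting of Theorem 3, let $T\le2^K\rho/R$, and suppose that $\|Z_t-Z^*\|\le2\rho$ for all $t\le T$. Then $t|w_t|\le B\rho/\kappa$ for all $t\le T$.*

*Proof.* By (3), up to time $T$ the leader stays in a set of diameter $4\rho$, and $|w_t|\le3\eta\ell\rho$.

Let $\tau\le T$ maximize $t|w_t|$, and suppose that $\tau|w_\tau|>B\rho/\kappa$. Put $V=2|w_\tau|$. Maximality gives $|w_t|\le V$ on $[\tau/2,\tau]$.

Let $h_j=2^jh_0$, and let $m$ be the first index with $h_mV>16\rho$. By (11), $h_0V\le\rho$, so $m\ge1$. Moreover,

$$2^m\le h_{m-1}\le\frac{16\rho}V<\frac{8\kappa\tau}B\le2^K,\tag{12}$$

so $m\le K$. For $0\le j<m$, define

$$\epsilon_j=c_0\max\big\{K^{-1},\ 2^{-j/4},\ 2^{-(m-1-j)/4}\big\},\qquad W_j=\Big\lceil\frac{h_j}{\kappa\epsilon_j^3}\Big\rceil.$$

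Then $\sum_j\epsilon_j\le14c_0$. Each pair $(h_j,\epsilon_j)$ meets the hypotheses of Lemma 3:

- The bound $\epsilon_j\ge c_0/K$ gives $\kappa K\le\epsilon_j$ and $\alpha\le\kappa\epsilon_j^4$.
- The bound $\epsilon_j\ge c_02^{-j/4}$ gives $1/h_j\le\kappa\epsilon_j^4$.
- We have $2^{-K}R\le\rho/\tau\le V\le\epsilon_jh_jV\le16c_0\rho\le R$, so a suitable radius exists.

The third entry in the definition of $\epsilon_j$, together with (12), bounds the total time used:

$$\sum_{j<m}2W_j\le\frac{4h_{m-1}}{\kappa c_0^3}\sum_{i\ge0}2^{-i/4}\le\frac{208\,\tau}{Bc_0^3}\le\frac\tau2.$$

For $\tau-2h_0\le t<\tau$, we have $|w_t-w_\tau|\le8\eta\ell h_0V\le V/8$ and $|e^0_t|\le V/8$. Since $|w_\tau|=V/2$, it follows that $\sigma_{2h_0}(\tau)\ge1/4$.

Apply Lemma 3 for $j=0,\dots,m-1$, each time starting from the time produced by the previous application. All times stay in $[\tau/2,\tau]$. The total loss in $\sigma$ is at most $14C_0c_0\le1/8$, so the condition $\sigma\ge1/8$ persists. We end with a time $\tau'$ such that

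$$|u_{\tau'}-u_{\tau'-2h_m}|\ge h_mV/4>4\rho.$$

This contradicts the bound on the diameter. □

*Proof of Theorem 3.* We show by induction that $\|Z_t-Z^*\|\le2\rho$ for $t\le2^K\rho/R$. Lemma 4 and (3) then give both conclusions.

The bound holds at time $0$. Assume that it holds through time $T\le2^K\rho/R$. Projections are nonexpansive and $\langle w_t,z_t-z^*\rangle\le0$. So for $t\le T$,

$$\|Z_{t+1}-Z^*\|^2\le\|Z_t-Z^*\|^2+4\sqrt2\,\alpha\rho|w_t|+8|w_t|^2.$$

By Lemma 4, $|w_t|\le\min\{a,b/t\}$, where $a=3\eta\ell\rho$ and $b=B\rho/\kappa\ge a$. Since $T\le2^K$,

$$\sum_{t\le T}|w_t|\le a+b(1+K)\le3Kb,\qquad\sum_{t\le T}|w_t|^2\le a^2+2ab\le3ab.$$

Summing and using (11),

$$\|Z_{T+1}-Z^*\|^2\le\rho^2\Big(1+\frac B\kappa(17\alpha K+72\eta\ell)\Big)\le4\rho^2.\qquad\square$$

*Proof of Corollary 1.* For linear members, $\nabla_{\theta^k}\Psi=\sqrt{\kappa_k}\,\nabla_xL$. Dividing the projected GDA update by $\sqrt{\kappa_k}$ gives (D2) with $\alpha=0$. Apply Theorem 3 with $\rho=R$. □

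*Proof of Corollary 2.* Started at any time $s$ with $\operatorname{dist}(z_s,\mathcal Z^*)\le\rho\le R$, Theorem 3 gives $|g(z_{s+t})|\le C_1\ell K^4\rho/t$ for $1\le t\le2^K\rho/R$. Let $N=\lceil2C_1\ell K^4/\mu\rceil$. The lower bound on $K$ ensures that $2N\le2^K\varepsilon/R$.

If $\rho\ge\varepsilon$, the error bound therefore gives $\operatorname{dist}(z_t,\mathcal Z^*)\le\rho/2$ throughout $[s+N,s+2N]$. Apply this inductively with $s=jN$ and $\rho=\max\{2^{-j}R,\varepsilon\}$, for $j=0,1,\dots$. □

*Proof of Corollary 3.* Put $\alpha=c/K^6$. Before rescaling, the output of a minimizing member changes by $JPJ^\top w_t^x$ plus a Taylor remainder of norm at most $\beta\Gamma^2|w_t^x|^2/2$. The same holds for maximizing members. So step $t$ has the form (D2) whenever $\beta\Gamma^2|w_t|\le\alpha$. By the choice of $\eta$, this holds if $|z_t-z^*|\le3R$.

Suppose that all steps before time $t\le2^K$ have the form (D2). Extend them to an orbit of (D2) by using zero errors afterwards. Theorem 3 gives $|z_t-z^*|\le3R$, so step $t$ has that form as well. By induction, Theorem 3 applies to the whole run, and substituting $\eta$ gives the stated bound. □
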